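\documentclass[11pt,letterpaper]{article}
\usepackage[hscale=0.75,vscale=0.8]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Analysis of Local Sensitivity Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strongly convex sum of many losses can be optimized by repeatedly
subsampling its quadratic approximation and minimizing the sample over a
ball. Raj, Musco, and Mackey introduced this trust region method and gave a
recursion for its error. Their proof uses a coreset theorem based on VC
dimension, an equivalence between constrained and penalized problems, and a
case analysis for the regularization parameter. It also assumes that no step
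is too short.

We prove the same recursion, with the same constants, using one variance
computation and a comparison with one explicit point. The proof is
self-contained. It also shows that, for convex regularizers, the assumption
on the step length can be dropped.
\end{abstract}

\section{Introduction}

Our subject is the convergence theorem of \citet{rmm} for objectives of the
following kind. Numbered references to their paper follow the arXiv version
of March 2020.

\begin{definition}[Finite Sum Objective]\label{def:fs}
For $a_1,\ldots,a_n\in\R^d$, twice differentiable losses
$f_i:\R\to[0,\infty)$, and a regularizer $\gamma:\R^d\to[0,\infty)$, let
\[
F(x)=\frac1n\sum_{i=1}^n f_i(a_i^Tx)+\gamma(x).
\]
For a center $y$ and $\lambda>0$, let
$F_{\lambda,y}(x)=F(x)+\lambda\norm{x-y}^2$.
\end{definition}

\subsection{Optimization via Sampled Quadratic Models}

Let $B$ be a closed Euclidean ball around $y$. Write
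$\alpha_i=\frac1nf_i'(a_i^Ty)$ and $h_i=\frac1nf_i''(a_i^Ty)$. Like Raj et
al., we assume $h_i\ge0$.

\begin{definition}[Quadratic Model and its Sample]
The model of $F_{\lambda,y}$ is
$\tilde F(x)=\sum_i\tilde f_i(x)+\gamma(x)+\lambda\norm{x-y}^2$, where
\[
\tilde f_i(x)=\tfrac1nf_i(a_i^Ty)+\alpha_i\,a_i^T(x-y)
+\tfrac12h_i\,(a_i^T(x-y))^2 .
\]
The \emph{local sensitivity} of $a_i$ is
$\sigma_i=\sup_{x\in B}\tilde f_i(x)/\tilde F(x)$. For independent indices
$i_1,\ldots,i_N$ with distribution $(p_1,\ldots,p_n)$, the sampled model is
\[
\tilde F^s(x)=\frac1N\sum_{j=1}^N\frac{\tilde f_{i_j}(x)}{p_{i_j}}
+\gamma(x)+\lambda\norm{x-y}^2 .
\]
\end{definition}

An iteration of the adaptive stochastic trust region method
\citep[Algorithm 4]{rmm} centers $B$ at $y=x_k$, samples according to
estimates of the $\sigma_i$, and moves to a minimizer $x_{k+1}$ of
$\tilde F^s$ on $B$. Suppose $F$ is $\mu$-strongly convex with minimum
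$F^\star$. The main result for this method (their Theorem 16, stated in
detail in their Appendix E) is that, for suitable $\lambda$ and $\epsilon$
and with probability at least $1/2$,
\begin{equation}\label{eq:rec}
F(x_{k+1})-F^\star\le(1+2\epsilon)\,\frac{2\lambda}{2\lambda+\mu}\,
\bigl(F(x_k)-F^\star\bigr)+2\epsilon F^\star .
\end{equation}

\subsection{Our Approach: A Single Comparison Point}

Put $q=\frac{2\lambda}{2\lambda+\mu}$ and $U=qF(y)+(1-q)F^\star$. Then
\eqref{eq:rec} says exactly that $F(x_{k+1})\le(1+2\epsilon)U$. Three
observations shorten its proof.

\begin{enumerate}
\item \textbf{Constants need not be approximated.} Adding a constant to
$\tilde F^s$ does not move its minimizer. Up to a constant, the sampling
error is one quadratic form in $d+1$ variables, so a variance computation
controls it on the whole ball. This replaces the coreset theorem (their
Theorem 6). It also allows the $\tilde f_i$ to be negative, which that
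theorem does not.

\item \textbf{The exact proximal point is not needed.} We compare $x_{k+1}$
with $w=qy+(1-q)x^\star$, where $x^\star$ minimizes $F$. One line shows that
$w\in B$. This replaces the Lagrangian argument and the radius bound (their
Lemmas 11 and 12).

\item \textbf{All errors can be measured against $U$.} The method has
$q\ge1/2$, so $F(y)\le2U$. This replaces the final lemma of their Appendix E,
which splits into cases according to $F(y)/F^\star$ and then balances a
threshold.
\end{enumerate}

\subsection{Related Work}

Sensitivities were defined by \citet{ls}, and the coreset theorem used by Raj
et al.\ is taken from \citet{mssw}. The method, its choice of $\lambda$, and
the completion of the square in Section \ref{sec:lev} are due to
\citet{rmm}. Theirs is the only earlier proof of \eqref{eq:rec} that we know.

Our tools are standard. The variance computation is the one for approximate
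matrix multiplication in \citet{dkm}; see \citet{cw} for its use with
leverage scores. The point $w$ and the estimate \eqref{eq:w} below come from
the proof of Lemma 2.7 of \citet{fgks}, a lemma whose conclusion Raj et al.\
quote. We remove the step length assumption with the three-point inequality
\citep{ct}, a familiar tool for methods that minimize approximate models
\citep{dd}.

\citet{mish} and \citet{dn} later analyzed Newton steps with regularization
of order $\sqrt{\norm{\nabla F}}$. They also absorb the Taylor remainder into
the regularizer. They obtain faster rates using exact derivatives, whereas
here only the values of the model are approximated.

\subsection{Road Map}

Section \ref{sec:lev} states the sampling guarantee and Section
\ref{sec:trust} states the convergence theorem. Appendices \ref{ap:lev} and
\ref{ap:trust} contain the entire proof. Appendix \ref{ap:source} discusses
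two details of the statements in \citet{rmm}.

\section{Sampling the Quadratic Model via Leverage Scores}\label{sec:lev}

We first say what is required of a sample.

\begin{definition}[Accurate Sample]\label{def:acc}
For $\theta\in(0,1)$, we call $\tilde F^s$ \emph{$\theta$-accurate} if there
is a constant $b$ such that
$|\tilde F^s(x)-b-\tilde F(x)|\le\theta\tilde F(x)$ for all $x\in B$.
\end{definition}

The $(1\pm\theta)$ guarantee used by Raj et al.\ is the case $b=0$. Their
scores involve dividing by $h_i$ and by $\eta=\inf_B\tilde F$, so in this
section we take these to be positive. Fix $\tau>0$ and define
\[
v_i=\Bigl(\sqrt{h_i}\,a_i,\ \frac{\alpha_i}{\tau\sqrt{h_i}}\Bigr)\in\R^{d+1},
\qquad K=\sum_iv_iv_i^T+\lambda I,\qquad \ell_i=v_i^TK^{-1}v_i .
\]
The $\ell_i$ are ridge leverage scores, and
$\sum_i\ell_i=\operatorname{tr}(I-\lambda K^{-1})\le d+1$. Raj et al.\ take
$\tau=\gamma_0:=\inf_B\gamma$. Finally, let
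\[
b_i=\frac{f_i(a_i^Ty)}n-\frac{\alpha_i^2}{2h_i},\qquad
\beta=\max\Bigl(1,\ 1+\frac{\lambda\tau^2/2-\gamma_0-\sum_ib_i}{\eta}\Bigr).
\]

\begin{theorem}[Sensitivities and Sample Size]\label{thm:lev}
For every $i$,
\[
\sigma_i\le\beta\ell_i+\frac{f_i(a_i^Ty)}{n\eta}.
\]
Suppose that $p_i=s_i/S$, where $s_i\ge\ell_i$ and $S=\sum_is_i>0$. If
$N\ge2\beta^2S(d+1)/\theta^2$, then $\tilde F^s$ is $\theta$-accurate with
probability at least $1/2$.
\end{theorem}

The first claim is Theorem 9 of \citet{rmm}, with a smaller additive term and
a corrected $\beta$. Appendix \ref{ap:source} shows that a correction is
necessary. Their printed scores still satisfy $s_i\ge\ell_i$, so the second
claim applies to their sampling probabilities unchanged.

\section{Convergence of the Trust Region Method}\label{sec:trust}

Now let $F$ be differentiable and $\mu$-strongly convex on $\R^d$, with
$\mu>0$. Let $y=x_k$ and $g=\norm{\nabla F(y)}$. We assume $g>0$, since
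otherwise $y$ is optimal. As in \citet[Appendix E]{rmm}, the ball $B$ has
radius $r=g/(2\lambda+\mu)$, and $C_k$ bounds the Taylor remainder:
\begin{equation}\label{eq:taylor}
|\tilde F(x)-F_{\lambda,y}(x)|\le C_k\norm{x-y}^3\qquad\text{for all }x\in B.
\end{equation}

\begin{theorem}[Trust Region Recursion]\label{thm:main}
Let $\delta,m,c>0$, and suppose that
\begin{equation}\label{eq:lambda}
2\lambda\ge\max\left(
\sqrt{\frac{4C_kg^3}{\frac{g^2}{4c^2}+\frac{4\delta\mu F(y)}{3m}}}-\mu,\ \mu
\right).
\end{equation}
Let $\tilde\epsilon\ge\frac{\delta\mu}{2\lambda+\mu}$ and
$\epsilon=2\tilde\epsilon(1+\frac1m)$. Let $x_{k+1}$ minimize over $B$ a
$\theta$-accurate sampled model, where $\theta\le\tilde\epsilon$. Then
\eqref{eq:rec} holds in each of the following cases:
\begin{itemize}
\item[(a)] $\theta\le1/2$ and $\norm{x_{k+1}-y}\ge r/c$;
\item[(b)] $\theta\le1/3$, $c\ge1$, and $\gamma$ is convex.
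\end{itemize}
\end{theorem}

The theorem is deterministic, so it applies to any sampling scheme that
reaches the required accuracy. Theorem \ref{thm:lev} provides that accuracy
with probability at least $1/2$.

\paragraph{On the Hypotheses:} Case (a) contains the theorem of Raj et al.
They take equality in \eqref{eq:lambda}, which gives
$2\lambda\le\max(4c\sqrt{C_kg},\mu)$, and they set
$\theta=\tilde\epsilon=\delta\mu/(\lambda+\mu)$. Their proof assumes that
$\tilde\epsilon\le1/2$, and it introduces $c>1$ through the assumption
$\norm{x_{k+1}-y}\ge r/c$.

Case (b) removes this last assumption, which cannot be checked until after $c$
has been used to choose $\lambda$. It covers the quadratic regularizer with
which their proof is written. Thus, for convex $\gamma$ and any $c\ge1$,
sampling as in Theorem \ref{thm:lev} with $\theta=\min(\tilde\epsilon,1/3)$
gives \eqref{eq:rec} with probability at least $1/2$, whatever the length of
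the step.

\section{Conclusion}

The recursion \eqref{eq:rec} follows from the variance of one random matrix
and the value of the model at one point. The sample size in Theorem
\ref{thm:lev} depends on $\beta$, which can be large when some losses are
nearly linear at $y$. We have not tried to optimize it. Any better sampling
guarantee can be used in Theorem \ref{thm:main} without changing the proof.

\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Sampling the Quadratic Model via Leverage Scores}\label{ap:lev}

\begin{proof}[Proof of Theorem \ref{thm:lev}]
Let $u_i=K^{-1/2}v_i$, so that $\norm{u_i}^2=\ell_i$. For $x\in B$, let
$z=K^{1/2}(x-y,\tau)$. Completing the square gives
$\tilde f_i(x)=\frac12(u_i^Tz)^2+b_i$. Hence
\[
\tfrac12\norm z^2
=\sum_i\bigl(\tilde f_i(x)-b_i\bigr)
+\tfrac\lambda2\bigl(\norm{x-y}^2+\tau^2\bigr)
\le\tilde F(x)+(\beta-1)\eta\le\beta\tilde F(x).
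\]
By Cauchy--Schwarz,
$\tilde f_i(x)\le\beta\ell_i\tilde F(x)+f_i(a_i^Ty)/n$, which gives the first
claim.

For the second claim, let
\[
E=\frac1N\sum_{j=1}^N\frac{u_{i_j}u_{i_j}^T}{p_{i_j}}-\sum_iu_iu_i^T,
\qquad
b=\frac1N\sum_{j=1}^N\frac{b_{i_j}}{p_{i_j}}-\sum_ib_i .
\]
Neither depends on $x$, and for every $x\in B$,
\[
|\tilde F^s(x)-b-\tilde F(x)|=\tfrac12|z^TEz|\le\beta\norm E_F\,\tilde F(x).
\]
The matrix $E$ is an average of $N$ independent centered matrices (note that
$p_i=0$ forces $u_i=0$). Therefore
\[
\E\norm E_F^2\le\frac1N\sum_{i:\,p_i>0}\frac{\ell_i^2}{p_i}
\le\frac{S(d+1)}N\le\frac{\theta^2}{2\beta^2}.
\]
By Markov's inequality, $\beta\norm E_F\le\theta$ with probability at least
$1/2$.
\end{proof}

\section{Convergence of the Trust Region Method}\label{ap:trust}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Recall that $q=\frac{2\lambda}{2\lambda+\mu}\ge\frac12$ and
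$U=qF(y)+(1-q)F^\star\ge qF(y)$. We must show that
$F(x_{k+1})\le(1+2\epsilon)U$.

\emph{The comparison point.} Let $w=qy+(1-q)x^\star$ and
$D=\norm{y-x^\star}$. Strong convexity gives $\mu D\le g$. So
$\rho:=\norm{w-y}=(1-q)D\le r$, that is, $w\in B$. Since
$\mu q/2=\lambda(1-q)$, strong convexity also gives
\begin{equation}\label{eq:w}
F_{\lambda,y}(w)\le U-\tfrac\mu2q(1-q)D^2+\lambda(1-q)^2D^2=U .
\end{equation}

\emph{The remainder.} Rearranging \eqref{eq:lambda}, with
$g=(2\lambda+\mu)r$, gives
\begin{equation}\label{eq:cube}
C_kr^3\le\frac{(2\lambda+\mu)r^2}{16c^2}
+\frac{\delta\mu F(y)}{3m(2\lambda+\mu)}
\le\frac{\lambda r^2}{4c^2}+\frac{\tilde\epsilon U}{3qm}.
\end{equation}
For $x\in B$, multiply by $\norm{x-y}^3/r^3\le1$ and use \eqref{eq:taylor} to
get
\begin{equation}\label{eq:rem}
|\tilde F(x)-F_{\lambda,y}(x)|
\le\frac{\lambda\norm{x-y}^2}{4c^2}+\frac{\tilde\epsilon U}m .
\end{equation}

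\emph{The comparison.} Let $s=\norm{x_{k+1}-y}$. Put $t=0$ in case (a) and
$t=\norm{w-x_{k+1}}$ in case (b). Then
\[
\tilde F^s(x_{k+1})+\lambda t^2\le\tilde F^s(w).
\]
In case (a) this holds because $x_{k+1}$ is a minimizer. In case (b),
$\tilde F^s$ is $2\lambda$-strongly convex, and this is its quadratic growth
away from its minimizer on the convex set $B$. By accuracy,
\[
\tilde F(x_{k+1})+\frac{\lambda t^2}{1-\theta}\le\kappa\tilde F(w),
\qquad\text{where }
\kappa=\frac{1+\theta}{1-\theta}\le\min(3,\,1+4\tilde\epsilon).
\]
Apply \eqref{eq:rem} at both points, and then \eqref{eq:w}:
\[
F(x_{k+1})\le
\underbrace{\Bigl(\kappa+(1+\kappa)\frac{\tilde\epsilon}m\Bigr)}_{\le\,1+2\epsilon}U
+\lambda\left[\frac{s^2+\kappa\rho^2}{4c^2}-s^2-\frac{t^2}{1-\theta}\right].
\]
It remains to check that the bracket is at most zero. In case (a),
$s^2+\kappa\rho^2\le4r^2\le4c^2s^2$. In case (b), we have $\kappa\le2$,
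$3\kappa\le\frac4{1-\theta}$, and $\rho^2\le(s+t)^2\le\frac32s^2+3t^2$. Hence
$s^2+\kappa\rho^2\le4s^2+\frac{4t^2}{1-\theta}$, which suffices since $c\ge1$.
\end{proof}

\section{Two Remarks on the Original Statements}\label{ap:source}

Neither remark is used in the proofs above.

\paragraph{The radius.} Section 5 of \citet{rmm} gives the radius as
$g/(\lambda+\mu)$, while their proof uses $r=g/(2\lambda+\mu)$. For $c\ge1$,
Theorem \ref{thm:main} also holds when $B$ is the larger ball. If $s\le r$,
the proof is unchanged. Otherwise $u=s/r$ satisfies $1<u\le2/(2-q)\le2$, and
\[
u^3+3\le4u^2,\qquad u^3+3\le\frac8{(2-q)^3}+3\le12q .
\]
The first inequality is $(u-1)(u^2-3u-3)\le0$. The last holds at $q=1/2$ and
$q=1$, and hence between them by convexity. Now run the comparison with
$t=0$, using \eqref{eq:taylor} and then \eqref{eq:cube}:
\[
F(x_{k+1})+\lambda s^2\le\kappa U+(u^3+3)C_kr^3
\le\kappa U+\lambda s^2+\frac{4\tilde\epsilon U}m .
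\]
This gives \eqref{eq:rec}.

\paragraph{The factor $\beta$.} Theorem 9 of \citet{rmm} asserts that
$\sigma_i\le\beta'\ell_i+f_i(a_i^Ty)/\eta$, where $\tau=\gamma_0$ and
\[
\beta'=\max\Bigl(1,\ 1-\frac{F(y)-\sum_i\alpha_i^2/(4h_i)}\eta\Bigr).
\]
This can fail. Take $n=d=1$, $a_1=1$, $f_1(x)=\log(1+e^x)$,
$\gamma\equiv10^6$, $\lambda=1$, $y=15$, and a ball of radius $2000$. Then
$0.99<\alpha_1<1$, $h_1<e^{-15}$, $\alpha_1^2/h_1=e^{15}<3.3\cdot10^6$, and
$\eta>10^6$. So $\beta'=1$ and
$\ell_1\le e^{-15}+10^{-12}e^{15}<4\cdot10^{-6}$. Since $f_1(15)<16$, the
asserted bound is below $2\cdot10^{-5}$. However, at $x=1015$ we have
$\tilde f_1(x)>1000$ and $\tilde F(x)=\tilde f_1(x)+2\cdot10^6$, so
$\sigma_1>4\cdot10^{-4}$.

\end{document}
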